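# Learning to Meet an Exact Return Target in Discounted Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reinforcement learning under the target-level criterion, where the agent maximizes the probability that its discounted return is at least a given target. This objective is discontinuous, and to our knowledge no sample complexity bound for it is known unless the target is relaxed or the return is assumed to be smooth. For every discount factor $\gamma$ and every finite reward set, we determine which targets are PAC-learnable. With the smallest reward normalized to zero, learning is impossible exactly when the target is the return of an eventually periodic reward sequence that is not eventually zero. The same condition classifies all nondecreasing right-continuous utilities of the return. For almost every target, and for every learnable problem with rational data, we find an $\varepsilon$-optimal policy from $\widetilde O\big(S^2A/((1-\gamma)\varepsilon^2)\big)$ samples when $\varepsilon\le S^{-2}$, where $S$ and $A$ count states and actions. We also prove a lower bound showing that this rate is optimal up to logarithmic factors.

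## 1 Introduction

The sample complexity theory of reinforcement learning (RL) is largely a theory of expected returns. Many tasks are instead judged by whether a quota is met. A fund must cover a liability of known present value, and a project must earn back its cost. In such tasks the agent should maximize $\mathbb P(\sum_t\gamma^tr_t\ge\alpha)$ for a prescribed target $\alpha$. This *target-level criterion* is classical in the theory of Markov decision processes (MDPs) (Sobel, 1982; White, 1993; Wu and Lin, 1999).

Discounting normally makes learning possible by limiting the horizon to about $1/(1-\gamma)$ steps. That argument fails here. If the return can be very close to $\alpha$, then success depends on rewards in the distant future, and hence on transitions too rare to appear in a sample. Existing guarantees for objectives based on the return distribution avoid the issue by assuming a finite horizon, a continuous utility, a bounded density, or some slack in the target. None of these is available for an ordinary discounted tabular MDP with an exact target.

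In this paper, we ask when the criterion can be learned without such assumptions, and at what cost. Both answers depend on how well $\alpha$ is approximated by the returns of eventually periodic reward sequences, which we call *lassos*.

### 1.1 Contributions

We first characterize learnability (Theorem 1). Call $\alpha$ *critical* if it is the return of a lasso that is not eventually zero. A target is PAC-learnable if and only if it is not critical. More generally, a nondecreasing right-continuous utility is PAC-learnable if and only if it has no jump at a critical target. For rational discount factors and rich enough integer rewards, the condition reduces to a divisibility test (Theorem 2). For instance, with $\gamma=0.9$ and rewards in $\{0,\dots,100\}$, the targets $500$ and $500+\frac17$ cannot be learned, whereas $500+\frac13$ and $500+\sqrt2$ can.

We then give a model-based algorithm, `Target-VI`, that learns every non-critical target (Theorem 3). For almost every target, and for all non-critical problems with rational data, it uses
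$$
\widetilde O\Big(\frac{S^2A}{(1-\gamma)\varepsilon^2}+\frac{S^3A}{(1-\gamma)\varepsilon^{3/2}}\Big)
$$
samples and polynomially many arithmetic operations. A lower bound matches the first term (Theorem 4 and Corollary 1). The two bounds also identify the targets that admit polynomial sample complexity (Corollary 2).

The main step is a horizon bound that holds uniformly over all MDPs of a given size (Lemma 2). It states that if a probability mass larger than $1/k$ still depends on rewards after a long time, then $\alpha$ is very close to the return of a lasso of size $Sk$.

### 1.2 Related Work

For known MDPs, White (1993) and Wu and Lin (1999) develop dynamic programming on the state augmented with the remaining target, which we also use. Brázdil et al. (2013) and Randour et al. (2017) give approximation algorithms that allow slack in the target. Boker et al. (2015) study whether a given number is the discounted sum of a sequence, including the eventually periodic case. These works do not address learning.

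For unknown MDPs, the minimax sample complexity of the expected discounted return is due to Azar et al. (2013). Risk-sensitive objectives have been analyzed in finite-horizon problems (Bastani et al., 2022; Wang et al., 2023). In discounted problems, the return distribution of a fixed policy can be estimated in Wasserstein distance (Rowland et al., 2024), and in Kolmogorov distance under density assumptions (Zhang et al., 2023). The infinite-horizon guarantees of Pires et al. (2025) for optimizing return distributions require a Lipschitz objective. Mortensen and Talebi (2026) classify the learnable optimized certainty equivalents, but their risk measure is applied recursively at each step and not to the total return.

Yang et al. (2023) ask which RL objectives are PAC-learnable, and prove that uniform continuity is sufficient. Safety objectives are not learnable (Alur et al., 2022), and a temporal logic objective is learnable only if a bounded number of steps decides it (Yang et al., 2022). Our impossibility proof uses their device of a rare, unobserved transition. The target-level criterion is covered by none of these results, and it has learnable instances that no bounded number of steps decides.

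The remaining target can be seen as the state of a known deterministic machine that reads the rewards. We pool samples over the states of this machine, as Bourel et al. (2024) and Lin and Zhang (2024) do for reward machines. The variance calculations follow Azar et al. (2013, 2017) and Zhang et al. (2021), and the compression of monotone value functions follows Halman et al. (2014).

### 1.3 Organization

Section 2 states the problem and Section 3 describes the algorithm. Section 4 contains the characterization and the upper bound, and Section 5 contains the lower bound. Section 6 lists what remains open. The proofs are in the appendix.

## 2 Problem Formulation

### 2.1 Discounted MDPs with a Return Target

Fix $\gamma\in(0,1)$ and a finite set $\mathcal R\subset\mathbb R$ with at least two elements. Shifting all rewards only shifts the target, so we assume $\min\mathcal R=0$. Let $m=\max\mathcal R$ and $U=m/(1-\gamma)$, and let $\rho$ be the smallest gap between elements of $\mathcal R$. The return of a sequence $w\in\mathcal R^{\mathbb N}$ is $G(w)=\sum_{t\ge0}\gamma^tw_t\in[0,U]$.

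An MDP has $S$ states, $A$ actions, an initial state $s_0$, a transition kernel $P$, and rewards $r(s,a)\in\mathcal R$. Policies may be randomized and history-dependent. We write $G$ for the return of a trajectory and $G_h=\sum_{t<h}\gamma^tr_t$ for its partial sums. Given a target $\alpha\in(0,U]$, set
$$
J(\pi)=\mathbb P^\pi(G\ge\alpha),\qquad J^\star=\sup_\pi J(\pi).
$$

The *residual target* is defined by $x_0=\alpha$ and $x_{t+1}=(x_t-r_t)/\gamma$, so that $x_t=(\alpha-G_t)/\gamma^t$. If $x_t\le0$, the target has been met. If $x_t>U$, it can no longer be met. Both conditions persist once they hold. A finite reward sequence is *undecided* if the residual after it lies in $(0,U]$.

For $h\ge0$, a starting state $s$, and $x\in\mathbb R$, define
$$
F_h(s,x)=\max_\pi\mathbb P^\pi_s(G_h\ge x),\qquad F_h^+(s,x)=F_h(s,x-\gamma^hU),\qquad D_h=F_h^+-F_h .
$$
Thus $F_h$ treats all rewards from time $h$ on as $0$, and $F_h^+$ treats them as $m$.

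**Lemma 1.** *Both $F_h$ and $F_h^+$ are nonincreasing in $x$, and both satisfy the recursion*
$$
F_{h+1}(s,x)=\max_a\sum_{s'}P(s'|s,a)\,F_h\big(s',(x-r(s,a))/\gamma\big).\tag{1}
$$
*Moreover, $F_h\le F_{h+1}\le\sup_\pi\mathbb P_s^\pi(G\ge x)\le F^+_{h+1}\le F_h^+$. All these quantities equal $1$ for $x\le0$ and equal $0$ for $x>U$.*

The recursion is backward induction. The other claims follow from $0\le G_h\le G_{h+1}\le G\le G_{h+1}+\gamma^{h+1}U\le G_h+\gamma^hU\le U$.

### 2.2 PAC Learning

The learner knows everything except $P$. It has a generative model, so it may adaptively query pairs $(s,a)$ and receive independent draws from $P(\cdot|s,a)$.

Let $N^\star(S,A,\varepsilon,\delta)$ be the smallest query budget with which some learner, in every MDP of that size with rewards in $\mathcal R$, outputs $\widehat\pi$ satisfying $J(\widehat\pi)\ge J^\star-\varepsilon$ with probability at least $1-\delta$. The target is *PAC-learnable* if $N^\star$ is finite for all $S,A$ and all $\varepsilon,\delta\in(0,1)$. Learnability of a utility $\psi:[0,U]\to[0,1]$ is defined in the same way, with $J(\pi)=\mathbb E^\pi\psi(G)$.

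## 3 A Learning Algorithm for Return Targets

The algorithm solves (1) in the empirical model and rounds the values after each step. Write $\lfloor y\rfloor_n=\lfloor ny\rfloor/n$.

**Algorithm 1: `Target-VI`$(\alpha,H,n)$**

1. Query each pair $(s,a)$ exactly $n$ times and form the empirical kernel $\widehat P$.
2. Set $\widehat V(H,s,x)=\mathbb 1\{x\le0\}$. For $t=H-1,\dots,0$, set
$$
\widehat Q(t,s,x,a)=\sum_{s'}\widehat P(s'|s,a)\,\widehat V\Big(t+1,s',\frac{x-r(s,a)}\gamma\Big),\qquad
\widehat V(t,s,x)=\Big\lfloor\max_a\widehat Q(t,s,x,a)\Big\rfloor_n .
$$
3. Return the policy $\widehat\pi$ that plays a maximizer of $\widehat Q(t,s_t,x_t,\cdot)$ at times $t<H$, and a fixed action afterwards.

The number of reachable residuals can be exponential in $H$, but the algorithm does not enumerate them. Each $\widehat V(t,s,\cdot)$ is nonincreasing with values in $\{0,1/n,\dots,1\}$, so it is a step function with at most $n$ jumps. A backup at one state sorts and scans at most $SAn$ candidate jump locations. The total cost is $O(HS^2An\log(2SAn))$ arithmetic operations and comparisons.

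## 4 Theoretical Guarantees

We first introduce the quantity that governs the horizon. We then state the characterization and the sample complexity bound.

### 4.1 Lasso Depth

**Definition 1.** A *lasso of size at most $\ell$* is a sequence $uv^\infty=uvvv\cdots$, where $u,v$ are finite sequences over $\mathcal R$ with $|v|\ge1$ and $|u|+|v|\le\ell$. The *decision time* $\tau(w)$ of a sequence $w$ is the first time at which its residual leaves $(0,U]$, or $\infty$ if it never does. The *lasso depth* of $\alpha$ is
$$
L_\ell=\max\{\tau(w):w\text{ is a lasso of size at most }\ell\}.
$$
The target is *critical* if $\alpha=G(uv^\infty)$ for some lasso in which $v$ has a nonzero entry.

We have $\tau(w)=\infty$ exactly when $G(w)=\alpha$ and every tail of $w$ has positive return. There are finitely many lassos of each size, so $\alpha$ is critical if and only if $L_\ell=\infty$ for some $\ell$.

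Lassos are the reward sequences of deterministic MDPs with one action. The next lemma shows that they control the horizon of all MDPs. Let
$$
h_0=\Big\lceil\log\frac{U}{(1-\gamma)\rho}\Big/\log\frac1\gamma\Big\rceil .
$$

**Lemma 2.** *Consider an MDP with $S$ states, a state $s$, a target $\alpha\in(0,U]$, and integers $k\ge1$ and $H\ge Sk$.*

*(i) If $D_H(s,\alpha)>1/k$, then there is a lasso $uv^\infty$ with $|u|+|v|\le Sk$ such that $uv$ is undecided and*
$$
|\alpha-G(uv^\infty)|<\gamma^HU/(1-\gamma).
$$

*(ii) If $H\ge L_{Sk}+Sk+h_0$, then $D_H(s,\alpha)\le1/k$.*

### 4.2 Learnability

**Theorem 1.** *A nondecreasing right-continuous utility $\psi:[0,U]\to[0,1]$ is PAC-learnable if and only if it has no jump at a critical target. In particular, a target is PAC-learnable if and only if it is not critical.*

Only countably many targets are therefore unlearnable. They can be dense, as the following explicit description shows.

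**Theorem 2.** *Let $\gamma=p/q$ in lowest terms, let $\mathcal R=\{0,1,\dots,m\}$, and suppose that $q\le(1-\gamma)\alpha\le m-q$. Then:*

*(i) $\alpha$ is critical if and only if it is rational and its reduced denominator is coprime to $p$.*

*(ii) $L_\ell\ge(\ell-1)\log q/\log(1/\gamma)$ for every $\ell\ge1$.*

By (ii), no bounded number of steps decides any of these targets. The learnable ones are therefore discontinuous functions of the reward sequence.

### 4.3 Sample Complexity

Say that $\alpha$ is *$(\mu,\xi)$-Diophantine*, where $\mu\ge1$ and $\xi\in(0,1]$, if $|\alpha-a/d|\ge\xi d^{-\mu}$ for every fraction $a/d\ne\alpha$ with $d\ge1$. A rational number with denominator $d_0$ is $(1,1/d_0)$-Diophantine. Every algebraic number, and almost every real number, is Diophantine for some $(\mu,\xi)$.

**Theorem 3.** *Let $\varepsilon,\delta\in(0,1)$, and let $K$ be the smallest power of two with $K\ge2/\varepsilon$. Define $\Lambda$ according to any of the following cases.*

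*(a) If $\alpha$ is not critical, take*
$$
\Lambda=S+h_0+\max_{1\le k\le K}\lceil L_{Sk}/k\rceil .
$$

*(b) If $\gamma=p/q$, $\mathcal R\subset\mathbb Z$, and $\alpha$ is non-critical and $(\mu,\xi)$-Diophantine, take*
$$
\Lambda=\Big\lceil\frac1{1-\gamma}\Big(\mu S\log q+\log\frac{m}{\xi(1-\gamma)^2}\Big)\Big\rceil .
$$

*(c) For arbitrary $\gamma$, $\mathcal R$, and $\zeta\in(0,1)$, there is a set $Z$ of Lebesgue measure at most $\zeta U$, depending only on $(\gamma,\mathcal R,\zeta)$, such that for $\alpha\notin Z$ one may take*
$$
\Lambda=\Big\lceil\frac1{1-\gamma}\Big(S\log(8|\mathcal R|)+\log\frac1{\zeta(1-\gamma)}\Big)\Big\rceil .
$$

*Set $H=K\Lambda$, and let $n$ satisfy*
$$
n\ge800\,\Lambda\big(K^2\log_2^2(2K)+SK^{3/2}\big)\log(6S^2AHn/\delta).\tag{2}
$$
*Then, with probability at least $1-\delta$, `Target-VI` returns a policy with $J(\widehat\pi)\ge J^\star-\varepsilon$. Hence*
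$$
N^\star=\widetilde O\Big(\frac{SA\Lambda}{\varepsilon^2}+\frac{S^2A\Lambda}{\varepsilon^{3/2}}\Big).
$$

Here $\widetilde O$ hides factors polylogarithmic in $S$, $A$, $\Lambda$, $1/\varepsilon$, and $1/\delta$. Case (b) covers all non-critical problems with rational data, after scaling the rewards to integers. Case (c) covers arbitrary real reward functions, since these take at most $SA$ values. In both cases, $\Lambda$ is of order $S/(1-\gamma)$ up to logarithms and the factor $\mu$.

### 4.4 Discussion

**The cost of an exact target.** Learning the expected return, normalized to $[0,1]$, takes $\widetilde\Theta(SA/((1-\gamma)\varepsilon^2))$ samples for small $\varepsilon$ (Azar et al., 2013). The same leading term suffices if the target may be missed by $\eta\in(0,U)$. To see this, run `Target-VI` with target $\alpha-\eta$ and $H=\lceil\log(U/\eta)/(1-\gamma)\rceil$. Then $F_H(s_0,\alpha-\eta)\ge J^\star$, and inequality (7) in the appendix gives $\mathbb P^{\widehat\pi}(G\ge\alpha-\eta)\ge J^\star-\varepsilon$ from $\widetilde O(SAH(\varepsilon^{-2}+S))$ samples.

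An exact target costs a further factor of $S$. Each additional state lets the environment match more digits of $\alpha$, and each digit delays the decision by about $1/(1-\gamma)$ steps.

**Dependence on the accuracy.** The horizon $H$ is of order $\Lambda/\varepsilon$, so a generic finite-horizon bound would give a rate of $\varepsilon^{-3}$. We obtain $\varepsilon^{-2}$ by applying Lemma 2 at every time scale. Under a near-optimal policy, the variance left after time $k\Lambda$ is of order $1/k$.

**Trajectory access.** Theorem 1 also holds for a learner that can only follow trajectories and reset to $s_0$. Impossibility carries over because a generative model can simulate such a learner. In the other direction, our proof reduces the problem to an objective that depends on boundedly many steps. Such an objective is uniformly continuous, and uniformly continuous objectives are PAC-learnable with resets (Yang et al., 2023, Theorem 1).

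## 5 Sample Complexity Lower Bound

A lasso with a long decision time turns the target-level criterion into a survival problem over that many steps. This yields a lower bound for each individual target.

**Theorem 4.** *Let $A\ge2$.*

*(i) If $L_\ell=\infty$, then $N^\star=\infty$ for all $S\ge\ell+1$ and $\varepsilon,\delta<1/2$.*

*(ii) If $4\le S\le L_{\lfloor S/4\rfloor}$, $\varepsilon\le1/100$, and $\delta\le1/10$, then*
$$
N^\star\ge10^{-7}\,\frac{SA\,L_{\lfloor S/4\rfloor}}{\varepsilon^2}.
$$

**Corollary 1.** *In the setting of Theorem 2, let $\gamma\ge0.9$, $S\ge16$, $A\ge2$, $\varepsilon\le1/100$, and $\delta\le1/10$. Then*
$$
N^\star=\Omega\Big(\frac{S^2A\log q}{(1-\gamma)\varepsilon^2}\Big).
$$
*If $\alpha$ is also non-critical and $(\mu,\xi)$-Diophantine, and $\varepsilon\le S^{-2}$, then Theorem 3(b) matches this bound up to $\mu$ and logarithmic factors.*

**Corollary 2.** *Fix any $\gamma$, $\mathcal R$, and $\alpha$. Then $N^\star$ is polynomially bounded in $(S,A,1/\varepsilon,\log(1/\delta))$ if and only if $L_\ell$ is polynomially bounded in $\ell$.*

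## 6 Conclusion

We determined which return targets, and which nondecreasing right-continuous utilities, can be learned in discounted tabular MDPs. We also found the minimax sample complexity for Diophantine targets in the setting of Corollary 1.

Two quantitative gaps remain. For $\varepsilon>S^{-2}$, the bounds in Corollary 1 differ by a factor of order $S\sqrt\varepsilon$. For targets whose lasso depth grows irregularly, the upper bound involves $\max_{k\le K}L_{Sk}/k$, while the lower bound involves $L_{\lfloor S/4\rfloor}$.

## Appendix A. Proof of Lemma 2

**Part (i).** We first build a path along which the gap $D$ does not decrease. Given any pair $(\bar s,x)$, let $a$ attain the maximum in the recursion for $F^+_{h+1}(\bar s,x)$. Using the same action in the recursion for $F_{h+1}$ gives
$$
D_{h+1}(\bar s,x)\le\sum_{s'}P(s'|\bar s,a)\,D_h\big(s',(x-r(\bar s,a))/\gamma\big).
$$
Some successor therefore has a gap at least as large. Starting from $(s,\alpha)$, we obtain states $s_t$, rewards $r_t$, and residuals $x_t$ such that $D_{H-t}(s_t,x_t)>1/k$ for $0\le t\le H$. By Lemma 1, each $x_t$ lies in $(0,U]$.

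Consider the open intervals
$$
I_t=\big(F_{H-t}(s_t,x_t),\,F^+_{H-t}(s_t,x_t)\big)\subset[0,1],
$$
each of length greater than $1/k$. Among the times $0,\dots,Sk$, some state occurs at least $k+1$ times. The corresponding intervals cannot be pairwise disjoint. Hence there are $i<j\le Sk$ with $s_i=s_j$ and $I_i\cap I_j\ne\emptyset$.

Put $h=H-j$ and $f=F_h(s_j,\cdot)$. By the monotonicity in $h$ from Lemma 1,
$$
I_i\subseteq\big(f(x_i),f(x_i-\gamma^hU)\big),\qquad I_j=\big(f(x_j),f(x_j-\gamma^hU)\big).
$$
Since $f$ is nonincreasing, these intervals would be disjoint if $|x_i-x_j|\ge\gamma^hU$. Therefore $|x_i-x_j|<\gamma^{H-j}U$.

Let $u=r_0\cdots r_{i-1}$, $v=r_i\cdots r_{j-1}$, and $y=G(v^\infty)$. The residual after $uv$ is $x_j$, so $uv$ is undecided. If $g$ is the discounted sum of $v$, then $x_i=g+\gamma^{j-i}x_j$ and $y=g+\gamma^{j-i}y$. It follows that $x_j-x_i=(1-\gamma^{j-i})(x_j-y)$. Consequently,
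$$
|\alpha-G(uv^\infty)|=\gamma^j|x_j-y|=\frac{\gamma^j|x_j-x_i|}{1-\gamma^{j-i}}<\frac{\gamma^HU}{1-\gamma}.
$$

**Part (ii).** Write $\ell=Sk$ and $L=L_\ell$, and suppose that $D_H(s,\alpha)>1/k$. Let $w=uv^\infty$ be the lasso from (i), with $j=|u|+|v|$. The choice of $h_0$ gives $|\alpha-G(w)|<\gamma^{L+\ell}\rho$.

Let $x$ be the residual of $w$ at time $L$. We show that $x\in(0,U]$, which contradicts $\tau(w)\le L$. If $L\le j$, this holds because $uv$ is undecided. Otherwise, let $y'$ be the return of the tail of $w$ from time $L$. Then
$$
|x-y'|=\gamma^{-L}|\alpha-G(w)|<\gamma^\ell\rho .
$$

If $v$ has a nonzero entry, then $y'\ge\gamma^\ell\rho$, so $x>0$. If all entries of $v$ are zero, then $x=\gamma^{j-L}x_j>0$.

If $v$ has an entry below $m$, then $y'\le U-\gamma^\ell\rho$, so $x<U$. If all entries equal $m$, then $U-x=\gamma^{j-L}(U-x_j)\ge0$. ∎

## Appendix B. Sample Complexity Analysis of `Target-VI`

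### B.1 Proof of Theorem 3

#### B.1.1 Control of the truncation error

We show that in each of the three cases,
$$
D_{k\Lambda}(s_0,\alpha)\le1/k\qquad\text{for }k=1,\dots,K.\tag{3}
$$
In case (a), this is Lemma 2(ii). In cases (b) and (c), we have $\Lambda\ge S$, where for (b) we use $\log q\ge1-1/q\ge1-\gamma$. A violation of (3) would then give a lasso $w=uv^\infty$ as in Lemma 2(i), with
$$
|\alpha-G(w)|<e^{-(1-\gamma)k\Lambda}\,U/(1-\gamma).\tag{4}
$$

*Case (b).* Summing the geometric series shows that
$$
q^{|u|}\big(q^{|v|}-p^{|v|}\big)\,G(uv^\infty)\in\mathbb Z.\tag{5}
$$
So $G(w)$ is a fraction with denominator at most $q^{Sk}$. The right side of (4) is at most $\xi q^{-\mu Sk}$, and the Diophantine condition forces $G(w)=\alpha$. The residual after $uv$ is then $G(v^\infty)$, and it is positive because $uv$ is undecided. This makes $\alpha$ critical, a contradiction.

*Case (c).* By unrolling its cycle, any lasso of size at most $\ell$ can be written with $|u|+|v|=\ell$. There are thus at most $\ell|\mathcal R|^\ell$ of them. Let $Z$ be the set of points that, for some $\ell\ge1$, lie within distance $\zeta U(8|\mathcal R|)^{-\ell}$ of the return of such a lasso. Its measure is at most $2\zeta U\sum_\ell\ell8^{-\ell}\le\zeta U$. The right side of (4) is at most $\zeta U(8|\mathcal R|)^{-Sk}$, so (4) is impossible for $\alpha\notin Z$.

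#### B.1.2 Error decomposition

A *node* is a triple $z=(t,s,x)$ with $0\le t\le H$ and $x\in\mathbb R$. Define $V(z)=F_{H-t}(s,x)$ and $W=\widehat V-V$, and let $\|W\|$ be the supremum of $|W|$ over all nodes.

For a function $f$ on nodes and $t<H$, let $Pf(z,a)$ and $\sigma_f(z,a)$ be the mean and standard deviation of $f(t+1,s',(x-r(s,a))/\gamma)$ under $s'\sim P(\cdot|s,a)$. Define $\widehat Pf$ in the same way using $\widehat P$. Put
$$
\iota=\log(6S^2AHn/\delta),\qquad b=4\iota/n .
$$
The following two lemmas are proved in Appendix B.2.

**Lemma 3.** *With probability at least $1-\delta$, for every node with $t<H$ and every action,*
$$
|\widehat P\widehat V-P\widehat V|\le\sqrt b\,\sigma_V+\sqrt{Sb}\,\sigma_W+b+2Sb\|W\| .
$$

We work on this event and treat the sample as fixed. Let $\pi^\star$ be greedy with respect to $V$, and let $\Delta(z,a)=V(z)-PV(z,a)\ge0$.

Given a starting node $z$, the symbol $\mathbb E^\pi\sum$ denotes an expected sum along the trajectory of $\pi$ in the *true* MDP, from $z$ up to time $H-1$. By telescoping, $\mathbb E^\pi\sum\Delta=V(z)-\mathbb P^\pi(x_H\le0)$. This is the loss of $\pi$ in the truncated problem. Set
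$$
\Phi(z)=\mathbb E^{\pi^\star}\sum\sigma_V+\mathbb E^{\widehat\pi}\sum\sigma_V .
$$

**Lemma 4.** *There is a bounded function $X$ on nodes such that, for every starting node $z$, we have $|W(z)|\le X(z)$, $\ \mathbb E^{\widehat\pi}\sum\Delta\le X(z)$, and*
$$
\tfrac34X(z)\le\sqrt b\,\Phi(z)+4bH+20SbH\|W\| .
$$

To bound $\Phi$, let $\varphi(y)=y(1-y)$. This function is $1$-Lipschitz on $[0,1]$, so
$$
\sigma_V^2=\varphi(PV)-P(\varphi\circ V)\le\varphi(V)-P(\varphi\circ V)+\Delta .
$$
Summing from any time $T$ onward, with $z_T$ the node at that time, gives
$$
\mathbb E^\pi\sum_{t\ge T}\sigma_V^2\le\mathbb E^\pi\varphi(V(z_T))+\mathbb E^\pi\sum_{t\ge T}\Delta .\tag{6}
$$

#### B.1.3 A bound at all nodes

The right side of (6) is at most $2$. By Cauchy–Schwarz, $\Phi(z)\le2\sqrt{2H}$ for every $z$. Condition (2) implies $SbH\le1/80$, which is all that this step requires. Since $\|W\|\le\sup X$, Lemma 4 gives
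$$
\tfrac34\sup X\le2\sqrt{2bH}+4bH+\tfrac14\sup X .
$$
Using $bH\le1/80$, we obtain
$$
\|W\|\le\sup X\le7\sqrt{bH}.\tag{7}
$$

#### B.1.4 The bound at the initial node

Now start from $z_0=(0,s_0,\alpha)$. Write $X=X(z_0)$, and let $\pi\in\{\pi^\star,\widehat\pi\}$. Because $V$ vanishes when $x>U$,
$$
\varphi(V(z_T))\le\mathbb 1\{x_T\le U\}-V(z_T).
$$
The expectation of the indicator is at most $F_T^+(s_0,\alpha)$. Moreover,
$$
\mathbb E^\pi V(z_T)=F_H(s_0,\alpha)-\mathbb E^\pi\sum_{t<T}\Delta\ \ge\ F_T(s_0,\alpha)-\mathbb E^\pi\sum_{t<T}\Delta .
$$
Both policies satisfy $\mathbb E^\pi\sum\Delta\le X$, so (6) yields
$$
\mathbb E^\pi\sum_{t\ge T}\sigma_V^2\le D_T(s_0,\alpha)+X .\tag{8}
$$

Split $[0,H)$ into the block $[0,\Lambda)$ and the blocks $[k\Lambda,2k\Lambda)$ for $k=1,2,4,\dots,K/2$. By (3), (8), and Cauchy–Schwarz, the block indexed by $k$ contributes at most
$$
\sqrt{k\Lambda(1/k+X)}\le\sqrt\Lambda+\sqrt{k\Lambda X}
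$$
to $\mathbb E^\pi\sum\sigma_V$. The block $[0,\Lambda)$ contributes at most $\sqrt\Lambda+\sqrt{\Lambda X}$. Summing over the blocks and the two policies,
$$
\Phi(z_0)\le2\log_2(2K)\sqrt\Lambda+6\sqrt{HX}.
$$
Insert this and (7) into Lemma 4, and use $6\sqrt{bHX}\le X/4+36bH$. This gives
$$
X\le4\log_2(2K)\sqrt{b\Lambda}+80\,bH+280\,SbH\sqrt{bH}.
$$

Let $c=1/200$. Condition (2) implies
$$
\log_2(2K)\sqrt{b\Lambda}\le\sqrt c/K,\qquad bH\le c/K,\qquad SbH\le c/\sqrt K .
$$
Hence $X\le(4\sqrt c+80c+280c^{3/2})/K\le1/K$. Finally, by Lemma 1 and (3),
$$
J(\widehat\pi)\ge F_H(s_0,\alpha)-X\ge J^\star-D_H(s_0,\alpha)-X\ge J^\star-2/K\ge J^\star-\varepsilon .\qquad∎
$$

### B.2 Technical Lemmas

**Proof of Lemma 3.** Fix $t$. As $x$ increases, every coordinate of the vector $\lfloor V(t,\cdot,x)\rfloor_n\in\{0,1/n,\dots,1\}^S$ is nonincreasing. This vector therefore takes at most $Sn+1$ values.

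Collect these vectors for $1\le t\le H$, together with the $S$ indicators of single states. The collection has at most $3HSn$ members and does not depend on the sample. By Bernstein's inequality (Appendix E) and a union bound, with probability at least $1-\delta$, every member $f$ and every pair $(s,a)$ satisfy
$$
|(\widehat P-P)f|\le\sigma_f\sqrt{2\iota/n}+\iota/n .
$$

Rounding changes each coordinate by an amount in $[0,1/n]$. It thus changes both $(\widehat P-P)f$ and $\sigma_f$ by at most $1/n$. Since $\iota\ge1$, we get
$$
|(\widehat P-P)V|\le\sqrt b\,\sigma_V+b .
$$
For $W$, we center the function, apply the bounds for the indicators, and use Cauchy–Schwarz. Writing $W(s')$ for its value at the successor node with state $s'$,
$$
|(\widehat P-P)W|\le\sum_{s'}\Big(\sqrt{bP(s'|s,a)}+b\Big)\,|W(s')-PW|\le\sqrt{Sb}\,\sigma_W+2Sb\|W\| .
$$
Adding the two bounds proves the lemma. ∎

**Proof of Lemma 4.** Define
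$$
\widehat\Delta(z,a)=\max_{a'}\widehat Q(z,a')-\widehat Q(z,a)\ge0,\qquad e=\widehat V-\widehat\Delta-P\widehat V .
$$
The quantity $e$ differs from $(\widehat P-P)\widehat V$ by a rounding error of at most $1/n\le b$. Lemma 3 therefore gives
$$
|e|\le\sqrt b\,\sigma_V+\sqrt{Sb}\,\sigma_W+2b+2Sb\|W\| .\tag{9}
$$
Set $X=X(z)=\mathbb E^{\pi^\star}\sum|e|+\mathbb E^{\widehat\pi}\sum|e|$. This is at most $4H$.

We have $W-PW=e+\widehat\Delta-\Delta$, and $W=0$ at time $H$. Also, $\Delta$ vanishes along $\pi^\star$ and $\widehat\Delta$ vanishes along $\widehat\pi$. Telescoping along each policy gives
$$
W(z)=\mathbb E^{\pi^\star}\sum(e+\widehat\Delta)=\mathbb E^{\widehat\pi}\sum(e-\Delta).
$$
It follows that $|W(z)|\le X$ and $\mathbb E^{\pi^\star}\sum\widehat\Delta+\mathbb E^{\widehat\pi}\sum\Delta\le X$. In particular, $\mathbb E^\pi\sum|W-PW|\le2X$ for both policies. Telescoping $W^2$ now gives
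$$
\mathbb E^\pi\sum\sigma_W^2=\mathbb E^\pi\sum\big(W^2-(PW)^2\big)-W(z)^2\le2\|W\|\,\mathbb E^\pi\sum|W-PW|\le4\|W\|X .
$$
Sum (9) along both policies and apply Cauchy–Schwarz to get
$$
X\le\sqrt b\,\Phi(z)+4\sqrt{SbH\|W\|X}+4bH+4SbH\|W\| .
$$
The second term on the right is at most $X/4+16SbH\|W\|$, which proves the lemma. ∎

## Appendix C. Lower Bound

### C.1 Proof of Theorem 4(i)

Let $uv^\infty$ be a lasso of size at most $\ell$ with infinite decision time. Build a path of states with rewards $u$, followed by a cycle of states with rewards $v$. Add an absorbing sink with reward $0$, and pad with unreachable states. A transition to the sink is called a *leak*.

For $\theta\in\{1,2\}$, let $M_\theta$ be the MDP in which, at every cycle state, action $\theta$ never leaks and every other action leaks with probability $\lambda>0$. Without a leak, the process advances along the lasso. A trajectory that never leaks has return $\alpha$. A trajectory that leaks has return below $\alpha$, because all residuals of the lasso are positive. Thus $J^\star=1$ in both MDPs.

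Fix a policy, and draw the actions it takes along the leak-free trajectory. Their law does not depend on $\theta$. If infinitely many of them differ from $\theta$, then a leak occurs almost surely in $M_\theta$. The events "eventually always action 1" and "eventually always action 2" are disjoint. Hence the probabilities of never leaking in $M_1$ and $M_2$ sum to at most $1$. No policy is therefore $\varepsilon$-optimal in both MDPs when $\varepsilon<1/2$.

A learner with budget $N$ observes a leak with probability at most $N\lambda$ in each MDP. Its two runs can thus be coupled to coincide with probability at least $1-2N\lambda$. If each run succeeded with probability at least $1-\delta$, then they would coincide and both succeed with probability at least $1-2\delta-2N\lambda$. This is positive for small $\lambda$, a contradiction. ∎

### C.2 Proof of Theorem 4(ii)

Let $L=L_{\lfloor S/4\rfloor}$. By part (i), we may assume $L<\infty$. Take a lasso $uv^\infty$ that attains it. After unrolling one step if necessary, we have $1\le|u|\le S/4$, $|v|\le S/4$, and $|u|+|v|\le S/2\le L/2$.

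**Construction.** The MDP begins with a deterministic path with rewards $u$. It then enters one of $\nu=\lfloor S/(2|v|)\rfloor$ disjoint cycles, chosen uniformly at random. Each cycle has rewards $v$. The number of cycle states is $S'=\nu|v|\in[S/4,S/2]$, which leaves room for an absorbing sink. Unused states are unreachable.

Each cycle state $s$ has one good action $\theta_s$. Every other action leaks with probability $\lambda=1/(3L)$. Put $\beta=16\varepsilon/L\le\lambda/2$. The rest of the construction depends on the residual $x_L$ of the lasso.

- If $x_L\le0$, the sink has reward $0$ and good actions leak with probability $\lambda'=\lambda-\beta$. The target is met if and only if no leak occurs at a time $t\le L-2$.
- If $x_L>U$, the sink has reward $m$ and good actions leak with probability $\lambda'=\lambda+\beta$. The target is met if and only if a leak occurs at some time $t\le L-2$.

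Both equivalences hold because a leak at time $t$ enters the sink with residual $x_{t+1}$, which lies in $(0,U]$ exactly when $t\le L-2$.

**Loss of a policy.** The relevant times are $|u|,\dots,L-2$. They contain $C=\lfloor(L-1-|u|)/|v|\rfloor$ complete laps, and $C|v|\ge L-|u|-|v|\ge L/2$.

All leak probabilities are at most $1/(2L)$. Any set of relevant steps is therefore free of leaks with probability at least $1/2$. Consequently, replacing one bad action by the good one in a fixed action sequence raises the success probability by at least $\beta/2$.

For a given policy, let $f_s(a)$ be the expected fraction of the first $C$ visits to $s$ at which it plays $a$, along the leak-free trajectory through the cycle of $s$. This depends only on the policy, and $\sum_af_s(a)=1$. With $\bar f=\frac1{S'}\sum_sf_s(\theta_s)$, we obtain
$$
J^\star-J(\pi)\ge\tfrac\beta2\,C|v|\,(1-\bar f)\ge4\varepsilon(1-\bar f).
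$$
An $\varepsilon$-optimal policy thus has $\bar f\ge3/4$. Draw the $\theta_s$ independently and uniformly. The output of a learner with failure probability at most $1/10$ satisfies
$$
\mathbb E\bar f\ge0.675 .\tag{10}
$$

**Information bound.** We apply the averaging argument of Auer et al. (2002) at each state. Let the learner have budget $N$, let $N_s$ count its queries at $s$, and put $B=16N/S'$. In any run, at most $S'/16$ states have $N_s>B$.

Fix $s$ and the good actions at all other states. Stop the learner just before a query that would make $N_s$ exceed $B$. The variables $Y_a=f_s(a)\mathbb 1\{N_s\le B\}$ are functions of the stopped run, and $\sum_aY_a\le1$.

Let $\mathbb E_a$ refer to the instance with $\theta_s=a$. Let $\mathbb E_0$ refer to the instance in which all actions at $s$ leak with probability $\lambda$. One query at $(s,a)$ has divergence
$$
\mathrm{kl}(\lambda,\lambda')\le\frac{\beta^2}{\lambda'(1-\lambda')}\le\frac{4\beta^2}\lambda=\frac{3072\,\varepsilon^2}L=:\chi .
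$$
Let $N_{s,a}$ count the queries at $(s,a)$ in the stopped run. The change-of-measure bound in Appendix E gives
$$
\mathbb E_aY_a\le\mathbb E_0Y_a+\sqrt{\chi\,\mathbb E_0N_{s,a}/2}.
$$
Since $\sum_aN_{s,a}\le B$, averaging over $a$ yields
$$
\frac1A\sum_a\mathbb E_aY_a\le\frac1A+\sqrt{\frac{\chi B}{2A}} .
$$
Now average over $s$ and the other good actions, and add the contribution of the states with $N_s>B$. This gives
$$
\mathbb E\bar f\le\frac1{16}+\frac12+\sqrt{\frac{\chi B}{2A}} .
$$
Comparing with (10), we find $B\ge0.02A/\chi$. Hence $N=S'B/16\ge10^{-7}SAL/\varepsilon^2$. ∎

### C.3 Proofs of the Corollaries

For Corollary 1, put $\kappa=\log q/\log(1/\gamma)$. Since $q\ge1/(1-\gamma)\ge10$, we have $\kappa\ge8$. Also, $\kappa\ge\gamma\log q/(1-\gamma)$. For $S\ge16$, Theorem 2(ii) gives $L_{\lfloor S/4\rfloor}\ge S\kappa/8\ge S$, so Theorem 4(ii) yields the lower bound. When $\varepsilon\le S^{-2}$, the first term in Theorem 3 dominates the second.

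For Corollary 2, sufficiency follows from Theorem 3(a). For necessity, Theorem 4(ii) with $S=4\ell$ gives
$$
L_\ell\le\max\{4\ell,\ 10^3N^\star(4\ell,2,1/100,1/10)\}.\qquad∎
$$

## Appendix D. Characterization of Learnability

### D.1 Proof of Theorem 1

**Necessity.** Suppose $\psi$ has a jump of size $d>0$ at a critical target $\alpha$. In the two MDPs of Appendix C.1, a trajectory without a leak has utility $\psi(\alpha)$, and any other trajectory has utility at most $\psi(\alpha)-d$. Every policy therefore loses at least $d/2$ in one of the two MDPs. The same coupling rules out learning for $\varepsilon<d/2$ and $\delta<1/2$.

**Sufficiency.** Fix $S$ and $\varepsilon$. Write $\psi(y)=\psi_0(y)+\sum_id_i\mathbb 1\{y\ge\alpha_i\}$, where the finite sum collects the jumps larger than $\varepsilon/2$. The function $\psi_0$ is nondecreasing, and its jumps are at most $\varepsilon/2$. By compactness, there is $\eta>0$ such that $\psi_0$ varies by at most $\varepsilon$ on every interval of length $\eta$. We also take $\eta$ smaller than the distances between the $\alpha_i$. Choose $T$ with $\gamma^TU\le\eta$.

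Condition on the first $T$ steps. The return and all later partial sums lie in $[G_T,G_T+\gamma^TU]$. On this interval,
$$
c+d\,\mathbb 1\{y\ge\alpha'\}\le\psi(y)\le c+d\,\mathbb 1\{y\ge\alpha'\}+\varepsilon,\tag{11}
$$
where $c=\psi(G_T)$. Here either $d=0$, or $(\alpha',d)=(\alpha_i,d_i)$ for some $i$ and $x=(\alpha'-G_T)/\gamma^T\in(0,U]$.

In the second case, $x$ belongs to a finite set that does not depend on the MDP. It is not critical, since otherwise prefixing its lasso with the first $T$ rewards would make $\alpha_i$ critical. By Lemma 2(ii), there is a single $h$ such that $D_h(s,x)\le\varepsilon$ for all these $x$, all $s$, and all MDPs with $S$ states.

Given any policy $\pi$, let $\pi'$ follow it for $T$ steps and then, if $d>0$, use a policy attaining $F_h(s_T,x)$. By (11) and Lemma 1,
$$
\mathbb E^{\pi'}\psi(G_{T+h})\ge\mathbb E^\pi\psi(G)-2\varepsilon .
$$

Finitely many queries suffice to estimate every row of $P$ within $\varepsilon/(T+h)$ in total variation, with probability at least $1-\delta$. On this event, the true and empirical laws of the first $T+h$ steps are within $\varepsilon$ under every policy. An empirical maximizer of $\mathbb E\psi(G_{T+h})$ is then $2\varepsilon$-optimal for that objective. Since $\psi(G)\ge\psi(G_{T+h})$, it is $4\varepsilon$-optimal for $\mathbb E\psi(G)$. ∎

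### D.2 Proof of Theorem 2

We choose digits by congruences, starting from the last one, as in rational base numeration (Akiyama et al., 2008).

**Lemma 5.** *Let $i\ge1$ and $z\in q^{-(i-1)}\mathbb Z$ with $|z|\le q$. Then $z=\sum_{t<i}\gamma^te_t$ for some integers $e_t\in[-q,q]$.*

*Proof.* For $i=1$, take $e_0=z$. For $i>1$, solve $p^{i-1}e\equiv q^{i-1}z\pmod q$, choosing the solution so that $|e|<q$ and $ez\ge0$. Then $z-\gamma^{i-1}e$ lies in $q^{-(i-2)}\mathbb Z$ and has absolute value at most $q$. Set $e_{i-1}=e$ and apply induction. ∎

Let $c\in[q,m-q]$ be an integer nearest to $(1-\gamma)\alpha$, and put $z=\alpha-c/(1-\gamma)$. Then $|z|\le1/(2(1-\gamma))\le q/2$. For every digit $e\in[-q,q]$, the number $c+e$ belongs to $\mathcal R$.

**Part (i).** By (5), the return of any lasso is rational with denominator coprime to $p$.

Conversely, suppose $\alpha$ has this form. Then so does $z=\alpha-cq/(q-p)$. Write its denominator as $d_1d_2$, where $d_1$ divides $q^{i-1}$ for some $i\ge1$ and $d_2$ is coprime to $pq$. By Euler's theorem, $d_2$ divides $Q=q^j-p^j$ for some $j\ge1$. Thus $z=a_0/(q^{i-1}Q)$ for an integer $a_0$.

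Since $p$ is coprime to $Q$, there is an integer $a_1$ with $p^ia_1\equiv a_0\pmod Q$, $|a_1|<Q$, and $a_1z\ge0$. Let $y=qa_1/Q$, so that $|y|<q$. Then
$$
(1-\gamma^j)y=\frac{a_1}{q^{j-1}}\in q^{-(j-1)}\mathbb Z,\qquad
z-\gamma^iy=\frac{a_0-p^ia_1}{q^{i-1}Q}\in q^{-(i-1)}\mathbb Z,
$$
and both numbers have absolute value at most $q$.

Lemma 5 represents them with $j$ and $i$ digits, respectively. Adding $c$ to each digit gives reward sequences $v$ and $u$ with
$$
G(v^\infty)=\frac c{1-\gamma}+y>0,\qquad G(uv^\infty)=\frac c{1-\gamma}+(z-\gamma^iy)+\gamma^iy=\alpha .
$$
So $\alpha$ is critical.

**Part (ii).** The case $\ell=1$ is trivial, so let $i=\ell-1\ge1$. Round $z$ to the nearest point of $q^{-(i-1)}\mathbb Z$, apply Lemma 5, and add $c$ to each digit. This gives a lasso $w=uc^\infty$ of size $\ell$ with $|\alpha-G(w)|\le q^{1-i}/2$.

Let $t=\lfloor i\log q/\log(1/\gamma)\rfloor$. Then $t\ge i$ and $\gamma^{-t}\le q^i$, so the residual of $w$ satisfies
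$$
\Big|x_t-\frac c{1-\gamma}\Big|=\gamma^{-t}|\alpha-G(w)|\le\frac q2 .
$$
Since $q\le c\le m-q$, this residual lies in $(0,U)$. Hence $L_\ell\ge\tau(w)\ge t+1$, which proves the claim. ∎

## Appendix E. Standard Inequalities

**Bernstein's inequality** (Boucheron et al., 2013, Chapter 2). Let $Y_1,\dots,Y_n$ be i.i.d. in $[0,1]$ with variance $\sigma^2$. For $\iota>0$, with probability at least $1-2e^{-\iota}$,
$$
\Big|\frac1n\sum_iY_i-\mathbb EY_1\Big|\le\sigma\sqrt{\frac{2\iota}n}+\frac\iota n .
$$

**Change of measure** (Lattimore and Szepesvári, 2020, Chapters 14 and 15). Suppose two instances differ only in the response to one query, which is Bernoulli$(\lambda)$ in the first and Bernoulli$(\lambda')$ in the second. Let a learner with a bounded budget make this query $N_0$ times. By Pinsker's inequality and the chain rule, every $[0,1]$-valued function $Y$ of the run satisfies
$$
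\mathbb E'Y\le\mathbb EY+\sqrt{\mathrm{kl}(\lambda,\lambda')\,\mathbb EN_0/2},
$$
where $\mathbb E$ and $\mathbb E'$ refer to the first and second instance. The Bernoulli divergence satisfies $\mathrm{kl}(\lambda,\lambda')\le(\lambda-\lambda')^2/(\lambda'(1-\lambda'))$.
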